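\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\mmse}{mmse}

\begin{document}

\title{Tight Bounds on Mutual Information From the Confusions of a Sampling Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much information is lost when a channel output is replaced by a decode, and whether the loss can be read from the confusion matrix. We consider finitely many signals and the decoder that samples from the exact posterior. Let $J$ be the mutual information of its confusion matrix, and $U$ the mean logarithm of the ratio of hit rate to prior probability. For additive Gaussian noise, with any prior and in any dimension, we prove that the mutual information of the channel lies between $(J+U)/2$ and $U$, and that no better bounds in terms of $J$ and $U$ exist. These two numbers thus give the loss within a factor of two, and the complete matrix determines it exactly. For conditionally independent outputs with bounded likelihood ratios, we obtain factors that depend only on the ratio bound. For an arbitrary channel, we derive a tight upper bound on mutual information from the information decoded from pooled independent trials. The last two results are false for maximum a posteriori decoding.
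\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{utual} information between a signal $X$ and a high-dimensional response $Y$ is often estimated by decoding. Each response is mapped to a decode $\hat X$, and $I(X;\hat X)$ is reported in place of $I(X;Y)$ \cite{Quiroga}. Whether this is a good estimate depends on the gap $I(X;Y)-I(X;\hat X)$, which is not observed.

Hled\'ik, Sokolowski and Tka\v{c}ik \cite{Hledik} found the largest gap compatible with the confusion matrix of a maximum a posteriori (MAP) decoder, and raised the question of other decoders. The smallest compatible gap is always zero, so the size of the gap remains undetermined. Here we show that it can be determined for two standard models of noise, provided that the decode is \emph{sampled} from the posterior. The models are additive Gaussian noise, and conditionally independent outputs with bounded likelihood ratios. In both, an explicit function of the confusion matrix gives the gap up to a factor that depends on neither the number of signals nor the dimension of $Y$. For Gaussian noise we find the optimal factor, which is two. We state the results in Sec.~\ref{sec_statement}, prove the inequalities in Secs.~\ref{sec_gauss} and \ref{sec_indep}, and prove tightness in Sec.~\ref{sec_tight}.

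\subsection{Mutual information and the quality of decoding}

Given the minimal probability of error, mutual information is bounded from below by Fano's inequality, and from above by the inequality of Kovalevsky \cite{Kovalevsky,Feder}. The bound of \cite{Hledik} refines the latter to
\begin{equation}
I(X;Y)\le H(X)-\sum_{\hat x}p(\hat x)\,\phi^*(\epsilon_{\hat x}), \label{eq_hst}
\end{equation}
where $\epsilon_{\hat x}$ is the probability that the MAP decode $\hat x$ is wrong, and $\phi^*$ is a piecewise linear interpolation of $-\log(1-\epsilon)$. Samengo \cite{Samengo} studied the gap for maximum likelihood decoding.

More can be said when the channel has structure. Liu, van Handel and Verd\'u \cite{LvHV} strengthened Fano's inequality for both of our noise models, with a remainder proportional to the square root of the dimension. Zheng and Benjamini \cite{Zheng} showed that the average Bayes error determines mutual information in a high-dimensional limit in which randomly drawn signals behave like orthogonal ones. The two-sided bounds of Haussler and Opper \cite{Haussler} and of Kolchinsky and Tracey \cite{Kolchinsky} hold in every dimension, but require the pairwise divergences between the output distributions. We know of no earlier result that determines the gap from a confusion matrix up to a constant factor, uniformly over priors and signal sets.

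Our Gaussian bound combines an inequality of Chen \cite{Chen} with a new comparison between the gap and the information variance (Proposition 2). The other tools that we borrow are credited where they are used.

\subsection{Motivation: decoders that sample}

The sampling decoder draws $\hat X$ from $p(\cdot|Y)$ using fresh randomness. It arises in several settings where only decodes can be observed. Under mild continuity conditions, the nearest-neighbor classifier behaves in this way in the limit of a large training set \cite{CoverHart}, although it never computes a posterior. So does an ideal observer who responds by probability matching. The same decoder is used in coding theory \cite{Yassaee}, and its confusion matrix, the table of averaged posteriors, has long been used in neuroscience \cite{Rolls}. Conditional independence is likewise a working assumption in current estimates of information in large neural populations \cite{Li}.

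\section{Statement of the bounds}\label{sec_statement}

The signal $X$ takes finitely many values, with probabilities $p(x)>0$. Logarithms are natural. Write $\pi_x(y)=p(x|y)$, and let $\hat X$ be the sampled decode. Given $Y$, the variables $X$ and $\hat X$ are independent and identically distributed. The confusion matrix
\begin{equation}
K(x,\hat x)=\Pr(X=x,\hat X=\hat x)=\E[\pi_x(Y)\pi_{\hat x}(Y)]
\end{equation}
is therefore symmetric, with marginals $p$. The \emph{hit rate} of $x$ is $h_x=K(x,x)/p(x)=\E[\pi_x(Y)|X=x]$. We compare
\begin{equation}
J=I(X;\hat X),\qquad U=\sum_x p(x)\log\frac{h_x}{p(x)},
\end{equation}
which are functions of $K$, with $I=I(X;Y)$. Data processing and Jensen's inequality give, for every channel,
\begin{equation}
J\le I\le U. \label{eq_sandwich}
\end{equation}
The upper bound has the form of \eqref{eq_hst}, with $-\log(1-\epsilon)$ in place of $\phi^*(\epsilon)$.

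\subsection*{Theorem 1: Gaussian noise}

Let $Y=\mu_X+Z$, where the $\mu_x\in\mathbb R^d$ are arbitrary and $Z$ is a nondegenerate Gaussian vector independent of $X$.

(a) The mutual information satisfies
\begin{equation}
\frac{J+U}{2}\le I\le U. \label{eq_main}
\end{equation}
Hence the gap $I-J$ lies between $(U-J)/2$ and $U-J$, and $I$ lies between $U/2$ and $U$.

(b) These bounds are tight. Over all finite priors and all such channels, the closure of the set of triples $(J,I,U)$ is exactly the set defined by $J\ge0$ and \eqref{eq_main}.

(c) Two such channels with the same matrix $K$ have the same Mahalanobis distances between their signals, and therefore the same $I$.

\subsection*{Theorem 2: conditionally independent outputs}

Let $Y=(Y_1,\dots,Y_n)$ have components that are independent given $X$. Suppose that their densities satisfy
\begin{equation}
w_i(y|x)\le R\,w_i(y|z)\quad\text{for all } i,y,x,z. \label{eq_ratio}
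\end{equation}
Then
\begin{equation}
\frac{U}{1+R^3}\le I\le U,\qquad
\frac{U-J}{1+2R^5}\le I-J\le U-J. \label{eq_indep}
\end{equation}

\subsection*{Theorem 3: pooled trials of an arbitrary channel}

Let the same signal be sent repeatedly through independent copies of any channel. Let $I_m$ and $J_m$ be the values of $I$ and $J$ when the output consists of $m$ trials. Then, for every $n\ge1$,
\begin{equation}
I_n\le\sum_{m>n}\frac{n}{m(m-1)}\,J_m. \label{eq_pool}
\end{equation}
This bound is tight. For every bounded nondecreasing sequence $j_m\ge0$, there is a sequence of priors and Gaussian channels along which $J_m\to j_m$ for all $m$, and $I_n\to\sum_{m>n}nj_m/(m(m-1))$ for all $n$.

\subsection{Comments on the bounds}

To apply \eqref{eq_main}, one needs to know neither the means $\mu_x$, nor the noise covariance, nor the dimension. If the hit rates are known only within a factor $e^{\pm\tau}$, because of finite data or an imperfect sampler, then $U$ is known within $\tau$. Also $h_x\ge p(x)$, since $\E[\pi_x(Y)^2]\ge p(x)^2$. The number of test trials needed to measure $U$ can thus be bounded independently of the output space.

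Condition \eqref{eq_ratio} restricts single components only, such as one time bin of one neuron. Likelihood ratios of the whole output may be as large as $R^n$. As $R\to1$, the first factor in \eqref{eq_indep} tends to the Gaussian value $2$ and the second tends to $3$. We do not claim that the constants in \eqref{eq_indep} are optimal.

The weights in \eqref{eq_pool} sum to one. For $n=1$ it reads
\[
I(X;Y)\le \tfrac12J_2+\tfrac16J_3+\tfrac1{12}J_4+\cdots,
\]
so an average of the usual lower bounds is an upper bound. A version with finitely many trials is given in \eqref{eq_finite}.

Sampling is MAP decoding with random weights. If the $E_x$ are independent standard exponential variables, then $\arg\max_x\pi_x(Y)/E_x$ is a sampled decode. Since $I(X;\hat X|E)\ge J$, some fixed choice of weights gives a deterministic decoder whose gap is at most $I-J$.

\subsection{Example calculations}

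Suppose that $1024$ equiprobable signals in Gaussian noise have hit rate $0.1$, with errors spread evenly. Then $J\approx0.53$ bits and $U\approx6.68$ bits. By \eqref{eq_main}, the channel carries at least $3.6$ bits, and more than $85\%$ of its information is lost in decoding.

Without assumptions on the channel, a single matrix permits no such conclusion. Take $l^2$ equiprobable signals. If $Y$ is a uniformly random set of $l$ signals containing $X$, then $I=\log l$. If $Y$ equals $X$ with probability $1/(l+1)$ and is erased otherwise, then $I=(2\log l)/(l+1)$. Both channels have hit rate $1/l$ and evenly spread errors, so they have the same $K$.

Finally, MAP decoding cannot replace sampling in Theorems 2 and 3. Let one signal have prior $1/2$ and a Bernoulli$(1/2)$ output. Add $k$ signals with Bernoulli$(1/3)$ outputs and $k$ with Bernoulli$(2/3)$ outputs, each of prior $1/(4k)$. Then $R=2$, and $I$ is positive and independent of $k$. The MAP decode from $m$ trials is constant whenever $(4/3)^m<2k$. In particular, the single-trial MAP confusion matrix equals that of a useless channel, so it does not determine $I$ or the gap within any factor. Moreover, the decoded information never exceeds $\log3$, so the MAP version of the series in \eqref{eq_pool} tends to zero as $k\to\infty$.

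\section{Proof of the bound for Gaussian noise}\label{sec_gauss}

The pair $(\hat X,Y)$ has the same law as $(X,Y)$, and $X\leftrightarrow Y\leftrightarrow\hat X$ is a Markov chain. For every channel, therefore,
\begin{equation}
I-J=H(\hat X|X)-H(\hat X|Y)=I(\hat X;Y|X). \label{eq_gap}
\end{equation}

In this section we may assume, after an affine change of coordinates, that $Z$ is standard. Then
\[
\pi_x(y)=p(x)\exp\left(\mu_x\cdot y-|\mu_x|^2/2-\psi(y)\right),
\]
where the normalizing function $\psi$ is convex. Its gradient is the bounded function $m(y)=\E[\mu_X|Y=y]$, and
\begin{equation}
\nabla\log\pi_x(y)=\mu_x-m(y). \label{eq_score}
\end{equation}
Define the conditional information variance
\[
V=\sum_xp(x)\Var\left(\log\pi_x(Y)\,|\,X=x\right).
\]
We show that $U-I\le V/2\le I-J$. Together with \eqref{eq_sandwich}, this is Theorem 1(a).

\subsection*{Proposition 1: the variance controls the excess of $U$}

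For Gaussian noise, $U-I\le V/2$.

\begin{IEEEproof}
Chen \cite[Theorem 2]{Chen}, sharpening a result of Paouris and Valettas \cite{Paouris}, proved that
\[
\log\E\, e^{-(F(Z)-\E F(Z))}\le\tfrac12\Var F(Z)
\]
for a standard Gaussian vector $Z$ and every convex $F$ with $\E F(Z)^2<\infty$. The function $F(z)=-\log\pi_x(\mu_x+z)$ is convex and Lipschitz. For this choice, the left hand side is
\begin{equation}
\log h_x-\E[\log\pi_x(Y)|X=x], \label{eq_ux}
\end{equation}
and its average over $x$ is $U-I$.
\end{IEEEproof}

\subsection*{Proposition 2: the gap controls the variance}

For Gaussian noise, $V/2\le I-J$.

\begin{IEEEproof}
We add the noise gradually, and write both sides as integrals of errors in estimating $m(Y)$. Let $B_t$ be a standard Brownian motion in $\mathbb R^d$, independent of $X$. Put $\xi_t=\mu_X+B_t$ and $Y=\xi_1$. For $0\le t\le1$, we have the Markov chain
\[
X\leftrightarrow\xi_t\leftrightarrow Y\leftrightarrow\hat X.
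\]
Write $\mmse(A|S)=\E|A-\E[A|S]|^2$ and
\[
M=\E|\mu_X-m(Y)|^2=\E|\mu_{\hat X}-m(Y)|^2.
\]
For a smooth $f$ with bounded gradient, let $T_tf(z)=\E f(z+B_1-B_t)$. By It\^o's formula, $T_tf(\xi_t)$ is a martingale that starts at $\E[f(Y)|X]$, ends at $f(Y)$, and has differential
\begin{equation}
(T_t\nabla f)(\xi_t)\cdot dB_t. \label{eq_ito}
\end{equation}

First condition on $X=x$ and take $f=\log\pi_x$. The It\^o isometry and \eqref{eq_score} give, after averaging over $x$,
\begin{align}
V&=\int_0^1\E\left|\mu_X-\E[m(Y)|\xi_t]\right|^2dt\nonumber\\
&=\int_0^1\left(M-\mmse(m(Y)|\xi_t)\right)dt. \label{eq_V}
\end{align}
The second line is the Pythagorean identity. It applies because $\E[m(Y)|\xi_t]=\E[m(Y)|X,\xi_t]$.

Next take $f=\pi_x$, without conditioning on $X$. The martingale is $q_t(x)=\Pr(\hat X=x|\xi_t)$. By \eqref{eq_score} and \eqref{eq_ito}, it satisfies $dq_t(x)=q_t(x)\,\alpha_t(x)\cdot dB_t$, where
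\begin{align*}
\alpha_t(x)&=\frac{\E[\pi_x(Y)(\mu_x-m(Y))|\xi_t]}{\E[\pi_x(Y)|\xi_t]}\\
&=\mu_x-\E[m(Y)|\xi_t,\hat X=x].
\end{align*}
Apply It\^o's formula to $q_t\log q_t$, as in the usual Brownian representation of entropy \cite{Lehec}. The stochastic integral has a bounded integrand, and the drift is $q_t|\alpha_t|^2/2$. Sum over $x$ and take expectations. The values at $t=0$ and $t=1$ are $-H(\hat X|X)$ and $-H(\hat X|Y)$, so \eqref{eq_gap} gives
\begin{align}
2(I-J)&=\int_0^1\E\left|\mu_{\hat X}-\E[m(Y)|\xi_t,\hat X]\right|^2dt\nonumber\\
&=\int_0^1\left(M-\mmse(m(Y)|\xi_t,\hat X)\right)dt, \label{eq_L}
\end{align}
again by the Pythagorean identity.

The integrals \eqref{eq_V} and \eqref{eq_L} differ only in the conditioning on $\hat X$, which cannot increase the estimation error. Hence $V\le2(I-J)$.
\end{IEEEproof}

\subsection*{Recovering the channel from the complete matrix}

Theorem 1(c) follows from a strict form of the known concavity of mutual information in the Gram matrix of the signals \cite{Payaro}. We include the argument.

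Take two whitened channels with the same $K$, and hence the same prior. Let $A_0,A_1$ be the matrices whose columns are their means, and put $G_j=A_j^{\mathsf T}A_j$. Observe both channels in independent Brownian noise, the first for time $a$ and the second for time $b$. Let $\pi$ be the resulting posterior vector, $C=\operatorname{diag}(\pi)-\pi\pi^{\mathsf T}$, and $K_{a,b}=\E[\pi\pi^{\mathsf T}]$. The original channels correspond to $(a,b)=(1,0)$ and $(0,1)$.

For fixed $b$, the filtering equation in $a$ is $d\pi=CA_0^{\mathsf T}dW$, where $W$ is the innovation Brownian motion. Thus $\partial_aK_{a,b}=\E[CG_0C]$, and likewise $\partial_bK_{a,b}=\E[CG_1C]$. Both derivatives are continuous, by bounded convergence. With $\Delta=G_1-G_0$, integration along $(a,b)=(1-t,t)$ gives
\[
0=\operatorname{tr}\left[\Delta(K_{0,1}-K_{1,0})\right]
=\int_0^1\E\|C^{1/2}\Delta C^{1/2}\|_{\mathrm F}^2\,dt.
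\]
All posterior probabilities are positive, so the range of $C$ consists of all vectors whose entries sum to zero. The quadratic form of $\Delta$ must vanish on these vectors. Applied to differences of two coordinate vectors, this says that the two channels have the same distances $|\mu_x-\mu_z|$. Their signal sets are therefore congruent, and their mutual informations agree.

\section{Proof for independent outputs and pooled trials}\label{sec_indep}

Let $Y_1,\dots,Y_n$ be independent given $X$, and write $Y_{-i}$ for all outputs except $Y_i$. The role of $V$ is now played by
\[
\Lambda=\sum_iI(X;Y_i|Y_{-i}),
\]
the sum of the losses caused by deleting one output at a time.

\subsection*{Proposition 3: the gap is at most $\Lambda$}

For any conditionally independent outputs, $I-J\le\Lambda\le I$.

\begin{IEEEproof}
By \eqref{eq_gap} and the chain rule,
\begin{align*}
I-J&=\sum_iI(\hat X;Y_i|X,Y_{<i})\le\sum_iI(\hat X,Y_{-i};Y_i|X)\\
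&=\sum_iI(\hat X;Y_i|X,Y_{-i})\le\sum_iI(\hat X;X,Y_i|Y_{-i})\\
&=\sum_iI(\hat X;Y_i|Y_{-i})=\Lambda.
\end{align*}
The last three equalities use, in turn, $I(Y_{-i};Y_i|X)=0$, $I(\hat X;X|Y)=0$, and the fact that $(\hat X,Y)$ has the law of $(X,Y)$. Also,
\[
I(X;Y_i|Y_{-i})\le I(X,Y_{>i};Y_i|Y_{<i})=I(X;Y_i|Y_{<i}),
\]
and the right hand sides sum to $I$.
\end{IEEEproof}

The first step is familiar from the analysis of learning algorithms \cite{Raginsky}. For discrete outputs, $I-\Lambda$ is the dual total correlation of $Y$. This is known to be at most $I$ \cite{Austin}, and Proposition 3 shows that it is at most $J$.

For $m\ge2$ pooled trials, $\Lambda=m(I_m-I_{m-1})$. The inequality $I_m-J_m\le\Lambda$ then rearranges to
\[
\frac{I_{m-1}}{m-1}-\frac{I_m}{m}\le\frac{J_m}{m(m-1)}.
\]
Summing over $n<m\le N$ gives
\begin{equation}
I_n\le\sum_{m=n+1}^N\frac{n}{m(m-1)}J_m+\frac nN\,U_N, \label{eq_finite}
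\end{equation}
where $U_N\ge I_N$ is the value of $U$ for $N$ trials. Since $U_N\le H(X)$, letting $N\to\infty$ proves \eqref{eq_pool}.

\subsection*{Adding a single output}

For the rest of this section we assume \eqref{eq_ratio}. Fix $i$ and the value of $Y_{-i}$, and let $\sigma$ be the posterior given $Y_{-i}$. On the common support of the densities $w_i(\cdot|z)$, put
\[
\bar w(y)=\sum_z\sigma(z)w_i(y|z),\qquad
\rho_z(y)=e^{a_z(y)}=\frac{w_i(y|z)}{\bar w(y)}.
\]
Observing $Y_i=y$ updates $\sigma(z)$ to $\sigma(z)\rho_z(y)$. For each $y$, let $\rho_-$ and $\rho_+$ be the smallest and largest of the $\rho_z$. Since $\E_\sigma\rho=1$, we have $\rho_-\le1\le\rho_+\le R\rho_-$.

Let $\bar a(y)$ and $v(y)$ be the mean and variance of $a_z(y)$ under $\sigma$, and let $s(y)=\E_\sigma[\rho\log\rho]$. Then $I(X;Y_i|Y_{-i})$ is the average of $\int s\,\bar w$ over $Y_{-i}$. We claim that
\begin{equation}
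\rho_-v/2\le s\le\rho_+v/2. \label{eq_local}
\end{equation}
Indeed, for $c$ between $\log\rho_-$ and $\log\rho_+$,
\[
s+e^c-1-c=\E_\sigma\int_c^a(t-c)e^t\,dt,
\]
which lies between $\rho_-\E_\sigma(a-c)^2/2$ and $\rho_+\E_\sigma(a-c)^2/2$. Taking $c=0$ gives the lower bound in \eqref{eq_local}, and taking $c=\bar a$ gives the upper bound.

\subsection*{Proposition 4: the gap is at least a fraction of $\Lambda$}

Under \eqref{eq_ratio}, $\Lambda\le2R^2(I-J)$.

\begin{IEEEproof}
Let $P_x$ be the law of $Y$ given $X=x$, and $Q_{xz}$ its law given $X=x$ and $\hat X=z$. Both $Q_{xz}$ and $K(x,z)$ are symmetric in $x,z$. By \eqref{eq_gap}, the gap is therefore the average under $K$ of
\[
\tfrac12D(Q_{xz}\|P_x)+\tfrac12D(Q_{xz}\|P_z)\ge-\log\int\sqrt{dP_x\,dP_z},
\]
where we used Jensen's inequality. The integral factorizes over the outputs. Since $-\log t\ge1-t$, we obtain
\begin{equation}
I-J\ge\sum_i\E\,\delta_i(X,\hat X), \label{eq_hell}
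\end{equation}
where $\delta_i(x,z)=\frac12\int(\sqrt{w_i(y|x)}-\sqrt{w_i(y|z)})^2$.

Given $Y_{-i}$, the pair $(X,\hat X)$ equals $(x,z)$ with probability
\[
\sigma(x)\sigma(z)\int w_i(y|x)\rho_z(y)\ge\sigma(x)\sigma(z)/R.
\]
It follows that
\[
\E[\delta_i(X,\hat X)|Y_{-i}]\ge\frac1R\int\Var_\sigma(\sqrt\rho)\,\bar w.
\]
The derivative of $e^{a/2}$ is at least $\sqrt{\rho_-}/2$ on the range of $a$. With \eqref{eq_local}, this gives $\Var_\sigma(\sqrt\rho)\ge\rho_-v/4\ge s/(2R)$. Substitution into \eqref{eq_hell} finishes the proof.
\end{IEEEproof}

\subsection*{Proposition 5: $\Lambda$ controls the excess of $U$}

Under \eqref{eq_ratio}, $U-I\le R^3\Lambda$.

\begin{IEEEproof}
We use Marton's sequential coupling \cite{Marton}, in the way it is used to bound lower tails of convex functions \cite{Samson}.

Fix $x$, and let $\nu$ have density $\pi_x/h_x$ with respect to $P_x$. For any coupling of $Y\sim P_x$ and $Y'\sim\nu$, the quantity \eqref{eq_ux} equals
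\begin{equation}
\E\log\frac{\pi_x(Y')}{\pi_x(Y)}-D(\nu\|P_x). \label{eq_dual}
\end{equation}
Put $\ell_i(y,z)=\log[w_i(y|x)/w_i(y|z)]$. Bayes' rule gives
\[
\frac{\pi_x(Y)}{\pi_x(Y')}=\sum_z\pi_z(Y)\,e^{-\sum_i[\ell_i(Y_i',z)-\ell_i(Y_i,z)]}.
\]
By Jensen's inequality, the logarithm in \eqref{eq_dual} is at most $\sum_iS_i$, where
\[
S_i=\sum_z\pi_z(Y)\left[\ell_i(Y_i',z)-\ell_i(Y_i,z)\right].
\]

Write $u_i(y)w_i(y|x)$ for the density of $Y_i'$ given $Y'_{<i}$ under $\nu$. Given all previous pairs, draw $(Y_i,Y_i')$ from a maximal coupling of $w_i(\cdot|x)$ and this density. Each $Y_j$ is then independent of all previous pairs, so $Y_{>i}$ is independent of $(Y_{\le i},Y'_{\le i})$. Consequently $(Y_i,Y_i')$ has the same maximal coupling when we condition on $(Y_{-i},Y'_{<i})$. The chain rule gives
\[
D(\nu\|P_x)=\sum_i\E D_i,\qquad D_i=\int\varphi(u_i)\,w_i(y|x),
\]
where $\varphi(u)=u\log u-u+1$.

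Now fix $i$ and condition on $(Y_{-i},Y'_{<i})$, so that $\pi_z(Y)=\sigma(z)\rho_z(Y_i)$. For every value of $Y_i$,
\[
\Var_\sigma\rho\le(\rho_+-1)(1-\rho_-)\le\frac{(R-1)^2}{4R}\le(\sqrt R-1)^2.
\]
We have $\ell_i(y,z)=a_x(y)-a_z(y)$ and $|\ell_i|\le\log R$. The Cauchy--Schwarz inequality therefore gives $|\sum_z\pi_z(Y)\ell_i(y,z)|\le b_x(y)$ for every $y$, where
\[
b_x=\min\left\{\log R,\ |a_x-\bar a|+(\sqrt R-1)\sqrt v\right\}.
\]
The term $S_i$ vanishes when $Y_i=Y_i'$. On the complementary event, $Y_i$ and $Y_i'$ have the subprobability densities $(1-u_i)_+w_i(\cdot|x)$ and $(u_i-1)_+w_i(\cdot|x)$. Hence the conditional mean of $S_i$ is at most $\int|u_i-1|\,b_x\,w_i(y|x)$.

For $|t|\le\log R$, Young's inequality gives
\[
(u-1)t\le\varphi(u)+e^t-1-t\le\varphi(u)+Rt^2/2.
\]
Taking $t=\pm b_x$, we find that the conditional mean of $S_i-D_i$ is at most
\begin{equation}
\frac R2\int b_x^2\,w_i(y|x)\le\frac R2\int\rho_+b_x^2\,\bar w. \label{eq_step}
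\end{equation}

This bound depends only on $x$ and $Y_{-i}$. When we average over $x\sim p$, the conditional law of $x$ given $Y_{-i}$ is $\sigma$. Minkowski's inequality gives $\E_\sigma b_x^2\le Rv$. By \eqref{eq_local}, the average of \eqref{eq_step} under $\sigma$ is thus at most
\[
\frac{R^2}2\int\rho_+v\,\bar w\le R^3\int s\,\bar w.
\]
Averaging over $Y_{-i}$ and summing over $i$ proves the claim.
\end{IEEEproof}

Propositions 3 and 5 give $U-I\le R^3I$. Propositions 4 and 5 give $U-I\le2R^5(I-J)$. Together with \eqref{eq_sandwich}, these prove Theorem 2.

\section{Proof of tightness}\label{sec_tight}

All extremal channels can be assembled from one family. Let $X\in\{0,1\}$ with $p(1)=\eta$, and put
\[
L=\log(1/\eta),\qquad r=\sqrt{2\theta L},\qquad Y=rX+Z,
\]
where $Z$ is standard normal. We fix $\theta>0$ and let $\eta\to0$, so that $H(X)=(1+o(1))\eta L$.

\subsection*{Proposition 6: information about a rare signal}

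If $\theta>1$, then $(J,I,U)/(\eta L)\to(1,1,1)$. If $\theta<1$, then $(J,I)/(\eta L)\to(0,\theta)$. If $\theta=1/4$, then also $U/(\eta L)\to1/2$.

\begin{IEEEproof}
Given $X=1$, the posterior log-odds are
\[
\lambda=(\theta-1)L-\log(1-\eta)+rZ.
\]
Since $r=o(L)$, the hit rate $h_1$ tends to $1$ if $\theta>1$, and to $0$ if $\theta<1$.

Write $J$ as an average of divergences over $x$. The term for $x=1$ gives $J\ge\eta(h_1L-\log2)$. Since $J\le I\le U\le H(X)$, this settles the case $\theta>1$.

Let $\theta<1$. The ratio $K(x,z)/(p(x)p(z))$ is at most $1/\eta$ for $x=z=1$, and at most $1/(1-\eta)$ otherwise. Hence
\[
J\le\eta h_1L-\log(1-\eta)=o(\eta L).
\]
Using $P_0$ as the reference distribution gives $I\le\eta D(P_1\|P_0)=\theta\eta L$. Conversely, $\log\pi_1\ge\min(\lambda,0)-\log2$, so
\[
I\ge\eta\,\E\left[\log\frac{\pi_1(Y)}{\eta}\,\Big|\,X=1\right]
\ge\eta\left(\theta L-r\E|Z|-\log2\right).
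\]

Finally let $\theta=1/4$, so that $\eta e^{2r^2}=1$. Completing the square and applying Jensen's inequality gives
\[
\frac{h_1}{\eta}=\E\,\frac{e^{r^2}}{1-\eta+\eta e^{r(2r+Z)-r^2/2}}
\ge\frac{e^{r^2}}{1-\eta+\eta e^{2r^2}}\ge\frac{e^{r^2}}2.
\]
Both terms of $U$ are nonnegative, so $U\ge\eta(L/2-\log2)$. The matching upper bound is $U\le2I$, from Theorem 1(a).
\end{IEEEproof}

\subsection*{Combining independent copies}

When independent signals pass through independent Gaussian channels, the combined channel is Gaussian and its posterior factorizes. Thus $J$, $I$ and $U$ all add. Since $\eta L\to0$, taking $\lfloor c/(\eta L)\rfloor$ copies realizes $c$ times each limit in Proposition 6, for any $c\ge0$.

It follows that the closure of the set of triples is closed under addition. It contains the ray through $(1,1,1)$, from $\theta>1$, and the ray through $(0,1,2)$, from $\theta=1/4$. It also contains the ray through $(0,1,1)$, as we see by letting $\theta\uparrow1$ and using $I\le U\le H(X)$. Now
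\begin{multline*}
(J,I,U)=J\,(1,1,1)+(U-I)\,(0,1,2)\\
+(2I-J-U)\,(0,1,1).
\end{multline*}
The three coefficients are nonnegative exactly when $J\ge0$ and \eqref{eq_main} holds. This proves Theorem 1(b).

For Theorem 3, note that pooling $m$ trials replaces $\theta$ by $m\theta$. Given an integer $k\ge1$, choose $1/(k+1)<\theta<1/k$. Let $\eta\to0$ and then $\theta\uparrow1/k$. With the number of copies chosen as above,
\[
J_m\to c\,\mathbf 1\{m>k\},\qquad I_n\to\frac{cn}{\max(n,k)}.
\]
For $k=0$, any $\theta>1$ gives the same conclusion. These limits satisfy \eqref{eq_pool} with equality, because $\sum_{m>N}1/(m(m-1))=1/N$.

Every bounded nondecreasing sequence $j_m\ge0$ can be written as $\sum_{k\ge0}c_k\mathbf 1\{m>k\}$ with summable $c_k\ge0$. Combining the corresponding channels for finitely many $k$, and then passing to a diagonal sequence, completes the proof of Theorem 3.

\section{Discussion}

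For the sampling decoder, the interval $[J,U]$ contains the mutual information of every channel. In Gaussian noise, the mutual information always lies in the upper half of this interval. The width $U-J$ is therefore a two-sided test of the decoding estimate. If it is small, little information has been lost, and if it is large, at least half that amount has been lost. The same test works, with a different constant, for conditionally independent outputs with bounded likelihood ratios. When nothing is known about the channel, pooled trials still give an upper bound from decoded information alone.

Our theorems require samples from the exact posterior, apart from the tolerance in the hit rates noted in Sec.~\ref{sec_statement}. They do not certify that a trained decoder has this property, and Theorem 1 does not cover noise whose covariance depends on the signal. We also leave open whether the optimal factor for the gap in Theorem 2 tends to two as $R\to1$, and whether Theorem 1(c) has an analogue for MAP decoding.

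\begin{thebibliography}{99}

\bibitem{Quiroga} R. Quian Quiroga and S. Panzeri, ``Extracting information from neuronal populations: information theory and decoding approaches,'' \emph{Nat. Rev. Neurosci.}, vol. 10, 2009.

\bibitem{Hledik} M. Hled\'ik, T. R. Sokolowski, and G. Tka\v{c}ik, ``A tight upper bound on mutual information,'' arXiv:1812.01475, 2018.

\bibitem{Kovalevsky} V. A. Kovalevsky, ``The problem of character recognition from the point of view of mathematical statistics,'' in \emph{Character Readers and Pattern Recognition}. Spartan, 1968.

\bibitem{Feder} M. Feder and N. Merhav, ``Relations between entropy and error probability,'' \emph{IEEE Trans. Inf. Theory}, vol. 40, 1994.

\bibitem{Samengo} I. Samengo, ``Information loss in an optimal maximum likelihood decoding,'' \emph{Neural Comput.}, vol. 14, 2002.

\bibitem{LvHV} J. Liu, R. van Handel, and S. Verd\'u, ``Second-order converses via reverse hypercontractivity,'' arXiv:1812.10129, 2018.

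\bibitem{Zheng} C. Y. Zheng and Y. Benjamini, ``Estimating mutual information from average classification error,'' arXiv:1606.05229, 2016.

\bibitem{Haussler} D. Haussler and M. Opper, ``Mutual information, metric entropy and cumulative relative entropy risk,'' \emph{Ann. Statist.}, vol. 25, 1997.

\bibitem{Kolchinsky} A. Kolchinsky and B. D. Tracey, ``Estimating mixture entropy with pairwise distances,'' \emph{Entropy}, vol. 19, 2017.

\bibitem{Chen} W.-K. Chen, ``A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses,'' arXiv:2311.08351, version of September 2024.

\bibitem{CoverHart} T. M. Cover and P. E. Hart, ``Nearest neighbor pattern classification,'' \emph{IEEE Trans. Inf. Theory}, vol. 13, 1967.

\bibitem{Yassaee} M. H. Yassaee, M. R. Aref, and A. Gohari, ``A technique for deriving one-shot achievability results in network information theory,'' in \emph{Proc. IEEE ISIT}, 2013.

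\bibitem{Rolls} E. T. Rolls, A. Treves, and M. J. Tovee, ``The representational capacity of the distributed encoding of information provided by populations of neurons in primate temporal visual cortex,'' \emph{Exp. Brain Res.}, vol. 114, 1997.

\bibitem{Li} Z. Li, Y. Tian, M. P. Leighton, and C. W. Lynn, ``Mutual information in high-dimensional neural coding,'' arXiv:2610.22206, 2026.

\bibitem{Paouris} G. Paouris and P. Valettas, ``A Gaussian small deviation inequality for convex functions,'' \emph{Ann. Probab.}, vol. 46, 2018.

\bibitem{Lehec} J. Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 49, 2013.

\bibitem{Payaro} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, 2009.

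\bibitem{Raginsky} M. Raginsky, A. Rakhlin, M. Tsao, Y. Wu, and A. Xu, ``Information-theoretic analysis of stability and bias of learning algorithms,'' in \emph{Proc. IEEE ITW}, 2016.

\bibitem{Austin} T. Austin, ``Multi-variate correlation and mixtures of product measures,'' \emph{Kybernetika}, vol. 56, 2020.

\bibitem{Marton} K. Marton, ``A measure concentration inequality for contracting Markov chains,'' \emph{Geom. Funct. Anal.}, vol. 6, 1996.

\bibitem{Samson} P.-M. Samson, ``Concentration of measure inequalities for Markov chains and $\Phi$-mixing processes,'' \emph{Ann. Probab.}, vol. 28, 2000.

\end{thebibliography}

\end{document}
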